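\documentclass[a4paper,DIV=11]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\cls}{\mathcal{D}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\OME}{\mathrm{OME}}
\newcommand{\appr}{\mathrm{A}}
\newcommand{\noise}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
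\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A duality between observation operators and mean-square bounded model errors in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to handle model error in a Bayesian inverse problem is to choose a linear observation operator that nearly annihilates the error, and then to ignore the error. We ask how much this loses in comparison with any other approach. We consider finitely many candidate measurements with additive Gaussian noise, an arbitrary prior, and an arbitrary square-integrable model. The model error may depend on the parameter, and is constrained by mean-square bounds on its linear images. We prove that for every $K>0$ there is an observation operator with two properties: its mean-square observed model error is at most $2/K^2$ times its expected information gain, and all the information that it discards can be destroyed by a model error of $K$ times the admissible size. For $K>2$, it follows that classical optimal experimental design with one additional convex constraint is nearly minimax for the logarithmic score. The resulting posterior ignores the model error, yet attains a fraction $1-2/K$ of what any method can guarantee against errors that are $K$ times larger, even with nonlinear $1$-Lipschitz observation operators. The threshold $K=2$ is sharp. For mean-square bounds in a general norm, and with the noise doubled in the comparison problem, we find the exact threshold for Gaussian likelihoods. We illustrate the results on an advection-diffusion problem.
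\end{abstract}

\section{Introduction}
\label{sec_introduction}

Consider the task of inferring a parameter $\theta$ with prior law $\mu$ from noisy measurements of a state $u$. A model $\model$ predicts the state from the parameter, but does so imperfectly: $u=\model(\theta)+\delta$, where $\delta$ is the `model error'. Given a linear `observation operator' $\obs$ and standard Gaussian noise $\noise$, one observes
\[
Y=\obs u+\noise=\obs\model(\theta)+\obs\delta+\noise .
\]
If one ignores $\delta$, then Bayes' formula yields the `approximate posterior' $\mu^{y,\appr}$, with density
\begin{equation}
\label{eq_approximate_posterior}
\frac{\rd\mu^{y,\appr}}{\rd\mu}(\theta')=\frac{\exp(-\frac12\abs{y-\obs\model(\theta')}^2)}{\int\exp(-\frac12\abs{y-\obs\model(\hat\theta)}^2)\,\rd\mu(\hat\theta)} .
\end{equation}
This measure differs in general from the `best posterior' $\mu^{y,\dagger}$, i.e. from the conditional law of $\theta$ given $Y=y$. It can be both biased and overconfident \cite{BOH,KOH}.

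Cvetkovi\'c, Lie, Bansal and Veroy \cite{CLBV} proposed to treat this as a design problem. They bounded the Kullback--Leibler (KL) divergence between the two posteriors in terms of the observed model error $\E\abs{\obs\delta}^2$, and concluded that $\obs$ should be chosen so that $\delta$ lies in or near its kernel. As they point out, this criterion is also met by $\obs=0$, so it must be traded against the information in the data. They close with three problems: to combine the criterion with classical optimal experimental design, to design operators that satisfy it, and to study nonlinear observation operators and other approaches to model error.

A common question lies behind these problems. An operator that suppresses the model error also suppresses part of the signal. Could another approach, such as inflating the noise covariance or inferring the error jointly with the parameter, have made use of that part? We show that under mean-square bounds on the model error the answer is essentially no, for every prior and however nonlinear the model is.

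\paragraph{Contributions} We fix $N$ candidate measurements with Gaussian noise, and assume that $\E\abs{\model(\theta)}^2<\infty$. A model error has `size at most $K$' if $\E\abs{L\delta}^2\le K^2$ for all $L$ in a given set of matrices, and is admissible if it has size at most $1$. It may depend on $\theta$ in any way. Let $\EIG(\obs)$ be the expected information gain of $\obs$, computed as if $\model$ were exact. Let $\OME(\obs)$ be the supremum of $\E\abs{\obs\delta}^2$ over admissible errors.

Our main result, Theorem~\ref{thm_duality}, is a converse to the criterion of \cite{CLBV}. For every $K>0$ it provides an observation operator with
\begin{equation}
\label{eq_criterion}
K^2\,\OME(\obs)\le 2\,\EIG(\obs),
\end{equation}
together with a model error of size at most $K$ under which all $N$ measurements can be simulated from $\obs\model(\theta)+\noise$ alone. Under this error, no method can extract from the measurements anything that $\obs$ has discarded, whatever the loss function.

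In Theorem~\ref{thm_design} we deduce a design rule: maximise $\EIG(\obs)$ subject to \eqref{eq_criterion}. This is a convex problem in $\obs^\top\obs$, and it involves only the approximate model and the bounds on its error. For $K\ge2$, the approximate posterior of a maximiser has, under every admissible error, an expected logarithmic score of at least
\[
\left(1-2/K\right)V(K).
\]
Here $V(K)$ is the best score that any method can guarantee against errors of size at most $K$. The competing methods may use nonlinear $1$-Lipschitz observation operators. The factor $1-2/K$ does not depend on the prior, the model, the noise level, or any dimension.

In Theorem~\ref{thm_norms} we find the limits of this result. For $K<2$, no positive fraction of $V(K)$ can be guaranteed with a Gaussian likelihood. If the error is bounded in mean square in a general norm, and if the noise is doubled in the comparison problem, then the exact threshold is a constant $\kappa$ that lies within $1$ of the Banach--Mazur distance from the norm to a Euclidean one. Thus the quadratic form of our constraints cannot be dropped.

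Finally, we give an advection-diffusion example in which only $\obs=0$ annihilates the model error, and in which the enhanced noise posterior with the exact error covariance can be worse than the prior by an arbitrary amount. The design rule attains the optimal order of information in this example.

\subsection{Overview of related work}

The enhanced noise approach \cite{KS} adds the mean and covariance of the model error to those of the noise. Calvetti and Somersalo \cite{CS} relate it to projections that remove nuisance terms from the data. Generalised Bayesian updates for surrogate errors are studied in \cite{RULT}, and posterior contraction under small model errors in \cite{SS}. Experimental design under model uncertainty with a prescribed law is treated in \cite{APSS,KAS}.

The work of Schneider and Helin \cite{SH} is close to ours in its objective. For a given accurate model, they choose the mean and covariance of a Gaussian likelihood so as to minimise the expected KL divergence from the best posterior. This amounts to maximising the score that we use. They optimise within the Gaussian family, whereas we compare with all methods, over a class of model errors. Abdulsamad et al. \cite{AINMC} study maximin design when the joint law of parameter and data ranges over a KL neighbourhood. The logarithmic score as the payoff of a game is analysed in \cite{GD}, and as a lower bound for mutual information in \cite{BA}.

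The closest optimality results that we know of rely on a Gaussian signal. For a linear model, a Gaussian nominal prior and quadratic loss, Zhang et al. \cite{ZBMNW} show that the least favourable law in a small Wasserstein ball is Gaussian and that the minimax estimator is affine. Related statements for additive noise and Gaussian inputs are classical in information theory \cite{DC,Lapidoth}. For a nonlinear model the signal $\model(\theta)$ can have any law, and no Gaussian saddle point is available. We are not aware of an earlier counterpart of Theorem~\ref{thm_duality} or Theorem~\ref{thm_design} in this setting.

Our proofs use three known facts about Gaussian channels, stated in Theorem~\ref{thm_known}. We also borrow the idea of conditioning on an auxiliary Gaussian observation, which reduces covariance at a controlled cost in information, from stochastic localisation \cite{EM,Eldan}. The proof of Theorem~\ref{thm_norms} uses bounds of the type introduced by Haussler and Opper \cite{HO}, the exponential test channels of rate-distortion theory \cite{Berger}, and the duality argument for factorisation through Hilbert space \cite[Chapter 2]{Pisier}.

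\subsection{Outline}

Section~\ref{sec_bounds} contains the setting and the main results. We treat the example in Section~\ref{sec_example} and conclude in Section~\ref{sec_conclusion}. Appendix~\ref{sec_technical} contains two technical lemmas, and Appendix~\ref{sec_deferred} contains the proofs that are postponed in the main text.

\subsection{Notation}

We write $\abs{\cdot}$ for the Euclidean norm and $I$ for the identity matrix. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\abs{x}_A^2\coloneqq x^\top Ax$. The symbols $\noise,\xi,\xi_1,\xi'$ denote standard Gaussian vectors that are independent of each other and of $\theta$. We denote the KL divergence by $\KL(\cdot\Vert\cdot)$, mutual information by $\MI(\cdot\,;\cdot)$, and differential entropy by $h$. For a square-integrable random vector $U$ that is independent of $\xi$, we set
\[
\Inf(U)\coloneqq\MI(U;U+\xi)=h(U+\xi)-h(\xi).
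\]

\section{Bounds on attainable information in terms of observed model error}
\label{sec_bounds}

Let the parameter space $\Theta$ be a Borel subset of a separable Banach space, and let $\theta\sim\mu$. The gain of an observation operator must be limited in some way, since otherwise one could remove the noise by rescaling. We therefore fix $N$ candidate linear measurements of the state with nondegenerate Gaussian noise, whiten this noise, and identify a state with the vector of its noise-free measurements. The model is then a measurable map $\model:\Theta\to\R^N$. We assume throughout that
\[
X\coloneqq\model(\theta)\quad\text{satisfies}\quad\E\abs{X}^2<\infty .
\]

A `model error' is a square-integrable $\R^N$-valued random variable $\delta$ that is jointly distributed with $\theta$. The measurement noise is independent of $(\theta,\delta)$. The true state is $u=X+\delta$, and the `full data' is $Z=u+\xi$. An `observation operator' is a matrix $\obs\in\R^{n\times N}$ of operator norm at most $1$, and it yields the data $Y=\obs u+\noise$. One can produce $Y$ from the full data as $\obs Z+(I-\obs\obs^\top)^{1/2}\xi'$. The expected information gain of $\obs$ under the model $\model$ is
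\[
\EIG(\obs)\coloneqq\MI(\theta;\obs X+\noise)=\Inf(\obs X).
\]

We describe what is known about the model error by an arbitrary set $\mathcal L$ of matrices with $N$ columns. For $K>0$, define
\begin{equation}
\label{eq_class}
\cls_K\coloneqq\{\delta:\ \E\abs{L\delta}^2\le K^2\text{ for all }L\in\mathcal L\},\qquad
\OME(\obs)\coloneqq\sup_{\delta\in\cls_1}\E\abs{\obs\delta}^2\in[0,\infty].
\end{equation}
A single matrix $L$ gives a bound in a Hilbert norm, and multiples of the coordinate functionals give a bound at each sensor. The rows $a^\top$ with $a^\top\Sigma_0a\le1$ give the bound $\E\delta\delta^\top\preceq\Sigma_0$. The matrices that vanish on a subspace give the constraint that $\delta$ lies in this subspace. These constraints can be combined freely.

Next, we specify the competitors. A `method' consists of a $1$-Lipschitz map $T:\R^N\to\R^n$ and a Markov kernel $y\mapsto q^y$ from $\R^n$ to $\Theta$, where $n$ is arbitrary. It observes $Y=T(u)+\sigma\noise$ and reports the measure $q^Y$. The noise level is $\sigma=1$ unless stated otherwise. Taking $T$ to be the identity covers every posterior computed from the full data, including the enhanced noise posterior and the $\theta$-marginal of the joint posterior considered in \cite{CLBV}.

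Let $f(\cdot,y)$ be a jointly measurable version of the density of the $\mu$-absolutely continuous part of $q^y$. The `score' of the method under $\delta$ is
\begin{equation}
\label{eq_score}
S(T,q;\delta)\coloneqq\E\log f(\theta,Y)=\MI(\theta;Y)-\E\,\KL(\mu^{Y,\dagger}\Vert q^Y)\le\MI(\theta;Y)<\infty .
\end{equation}
It is the objective of classical experimental design minus the expectation of a divergence studied in \cite{CLBV}. Reporting the prior gives the score $0$. We write $S^\appr(\obs;\delta)$ for the score of the approximate posterior \eqref{eq_approximate_posterior}, and define the minimax score by
\begin{equation}
\label{eq_value}
V(K,\sigma)\coloneqq\sup_{T,q}\ \inf_{\delta\in\cls_K}S(T,q;\delta),\qquad V(K)\coloneqq V(K,1).
\end{equation}

In \cite{CLBV}, the model error is a function $\delta^\dagger(\theta)$ of the parameter. If $\mu$ has no atoms, then restricting to such errors does not change \eqref{eq_value}. Indeed, given finitely many integrable functions of $(\theta,\delta)$, the Dvoretzky--Wald--Wolfowitz theorem \cite{FP} provides a measurable $\delta^\dagger$ such that replacing $\delta$ with $\delta^\dagger(\theta)$ preserves their expectations. For a fixed method, one applies this to the entries of $\delta\delta^\top$ and to the conditional score given $(\theta,\delta)$, truncated from below.

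We rely on the following known results.

\begin{theorem}
\label{thm_known}
Let $U$ be a square-integrable random vector in $\R^n$.
\begin{enumerate}[(a)]
\item For $t\ge0$, $\Inf(\sqrt t\,U)=\frac12\int_0^t\E\abs{U-\E[U\mid\sqrt s\,U+\xi]}^2\,\rd s$, and the integrand is nonincreasing in $s$.
\item The function $G\mapsto\Inf(G^{1/2}U)$ is concave on $\{G\succeq0\}$.
\item If $T:\R^n\to\R^{n'}$ is $1$-Lipschitz, then $\Inf(T(U))\le\Inf(U)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (a) is the formula of Guo, Shamai and Verd\'u \cite{GSV}. Statement (b) is due to Lamarca \cite{Lamarca}; see also \cite{RPD}. For $n=n'$, statement (c) is the inequality $h(T(U)+\xi)\le h(U+\xi)$ of Aishwarya and Li \cite[Theorem 1.7]{AL}. The general case follows by appending zero coordinates, which does not change $\Inf$.
\end{proof}

We use (b) only to see that our design problem is convex, and (c) only to include nonlinear $T$. From (a) we obtain
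\begin{equation}
\label{eq_immse}
\E\abs{U-\E[U\mid U+\xi]}^2\le2\,\Inf(U)\le\E\abs{U}^2,\qquad\Inf(\sqrt t\,U)\le t\,\Inf(U)\quad\text{for }t\ge1 .
\end{equation}

\subsection{Bound on score for approximate posterior}

We first show that the approximate posterior scores well as soon as the observed model error is small relative to the expected information gain.

\begin{proposition}
\label{prop_score}
Let $\obs$ be an observation operator, let $\delta$ be a model error, and set $s\coloneqq(\E\abs{\obs\delta}^2)^{1/2}$.
\begin{enumerate}[(a)]
\item The KL divergence of the law of $(\theta,Y)$ with respect to the law of $(\theta,\obs X+\noise)$ is at most $s^2/2$. In particular, $\E\,\KL(\mu^{Y,\dagger}\Vert\mu^{Y,\appr})\le s^2/2$.
\item If $s^2\le2\,\EIG(\obs)$, then $S^\appr(\obs;\delta)\ge\EIG(\obs)-s\sqrt{2\,\EIG(\obs)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (a) is standard. Given $(\theta,\delta)$, the two observations are Gaussian with identity covariance, and their KL divergence is $\frac12\abs{\obs\delta}^2$. Marginalising out $\delta$ does not increase the divergence of the joint laws. The bound for the posteriors follows from the chain rule.

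For (b), let $\phi$ and $p_0$ be the densities of $\noise$ and $\obs X+\noise$. The density \eqref{eq_approximate_posterior} equals $\phi(y-\obs\model(\theta'))/p_0(y)$. Since $Y-\obs X=\obs\delta+\noise$, we have $\E\log\phi(Y-\obs X)=-h(\noise)-s^2/2$. By Gibbs' inequality, $-\E\log p_0(Y)\ge h(Y)$. Hence
\[
S^\appr(\obs;\delta)\ge\Inf(\obs u)-\tfrac12s^2\ge\tfrac12\left(\sqrt{2\,\Inf(\obs X)}-s\right)^2-\tfrac12s^2 .
\]
The second inequality uses Lemma~\ref{lem_lipschitz} and the hypothesis on $s$. Expanding the square proves (b).
\end{proof}

\subsection{Duality between observation operators and model errors}

We now associate a model error to every matrix $G$ with $0\preceq G\preceq I$. Define
\begin{equation}
\label{eq_delta_G}
W_G\coloneqq(G-G^2)^{1/2}X+\xi_1,\qquad
\delta_G\coloneqq(I-G)\left(\E[X\mid W_G]-X\right),\qquad
\Sigma(G)\coloneqq\E\,\delta_G\delta_G^\top .
\end{equation}
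The error $\delta_G$ removes the part $(I-G)X$ of the signal and puts an estimate of it in its place. The remaining part $GX$ is measured with precision $G^2$. The estimate is based on an auxiliary observation with precision $G-G^2$, so that the two precisions add up to $G$.

For an observation operator $\obs$, let
\[
D(\obs)\coloneqq\min\{2\,\EIG(\obs),\ \rank\Cov(X)\}.
\]
By Lemma~\ref{lem_lipschitz}, both $\EIG$ and $D$ are continuous functions of $\obs$.

\begin{lemma}
\label{lem_delta_G}
Let $0\preceq G\preceq I$, $\obs=G^{1/2}$, and $u=X+\delta_G$.
\begin{enumerate}[(a)]
\item There is a Markov kernel which, applied to $\obs X+\noise$, produces a random variable $Z'$ such that $(\theta,Z')$ has the same law as $(\theta,u+\xi)$.
\item For every $1$-Lipschitz map $T$, $\MI(\theta;T(u)+\noise)\le\EIG(\obs)$.
\item If $G=A(I+A)^{-1}$ for some $A\succeq0$, then $\tr(A\,\Sigma(G))\le D(\obs)$.
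\item The map $G\mapsto\Sigma(G)$ is continuous.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{ssec_proof_delta_G}. By (a), the error $\delta_G$ destroys whatever $G^{1/2}$ discards. It remains to choose $G$ so that both the size of $\delta_G$ and the observed model error of $G^{1/2}$ are controlled. The first requirement favours large $G$ and the second favours small $G$. We meet both by means of a fixed point.

\begin{theorem}
\label{thm_duality}
Let $\E\abs{\model(\theta)}^2<\infty$, let the classes of model errors be given by \eqref{eq_class}, and let $K>0$. Then there exists $G$ with $0\preceq G\preceq I$ such that $\obs=G^{1/2}$ satisfies
\begin{equation}
\label{eq_duality}
K^2\,\OME(\obs)\le D(\obs)\le2\,\EIG(\obs)\qquad\text{and}\qquad\delta_G\in\cls_K .
\end{equation}
In particular, under some model error in $\cls_K$, the full data can be simulated from $\obs\model(\theta)+\noise$ without knowledge of $\theta$. Furthermore, $V(K)\le\EIG(\obs)$.
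\end{theorem}
\begin{proof}
Let $\mathcal K\coloneqq\{\Sigma\succeq0:\ \tr(L^\top L\Sigma)\le K^2\text{ for all }L\in\mathcal L\}$. This closed set contains $0$, and $\delta\in\cls_K$ if and only if $\E\delta\delta^\top\in\mathcal K$. For $j\in\mathbb N$ and $A\succeq0$, define
\[
g_j(A)\coloneqq\max\{\tr(A\Sigma):\ \Sigma\in\mathcal K,\ \tr\Sigma\le j\}+\frac{\tr A}{j},\qquad G_A\coloneqq A(I+A)^{-1}.
\]
The function $g_j$ is continuous, convex and positively homogeneous. On the compact convex set $\mathcal A_j\coloneqq\{A\succeq0:\ \tr A\le jN+1\}$, consider
\[
F_j(B,A)\coloneqq\tr(B\,\Sigma(G_A))-g_j(B).
\]
By Lemma~\ref{lem_delta_G}(d), $F_j$ is jointly continuous. It is concave in $B$. Thus the set of maximisers of $F_j(\cdot,A)$ over $\mathcal A_j$ is nonempty and convex, and has a closed graph as a function of $A$. By Kakutani's fixed point theorem, there is an $A_j\in\mathcal A_j$ that maximises $F_j(\cdot,A_j)$. Write $G_j\coloneqq G_{A_j}$.

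Comparing with $B=0$ gives $F_j(A_j,A_j)\ge0$. Together with Lemma~\ref{lem_delta_G}(c), this yields
\begin{equation}
\label{eq_fixed_point_1}
\frac{\tr A_j}{j}\le g_j(A_j)\le\tr(A_j\Sigma(G_j))\le D(G_j^{1/2})\le N .
\end{equation}
Hence $tA_j\in\mathcal A_j$ for some $t>1$. Since $F_j(tA_j,A_j)=tF_j(A_j,A_j)$, the maximum cannot be positive, so it equals $0$. By homogeneity,
\begin{equation}
\label{eq_fixed_point_2}
\tr(B\,\Sigma(G_j))\le g_j(B)\qquad\text{for all }B\succeq0 .
\end{equation}

We pass to a subsequence along which $G_j$ converges to some $G$, and set $\obs=G^{1/2}$. For $L\in\mathcal L$, the choice $B=L^\top L$ in \eqref{eq_fixed_point_2} gives
\[
\tr(L^\top L\,\Sigma(G_j))\le K^2+j^{-1}\tr(L^\top L).
\]
Letting $j\to\infty$ shows that $\Sigma(G)\in\mathcal K$, i.e. that $\delta_G\in\cls_K$.

Now let $\delta\in\cls_1$ and $\Sigma\coloneqq K^2\E\delta\delta^\top\in\mathcal K$. For $j\ge\tr\Sigma$, we use $G_j\preceq A_j$ and \eqref{eq_fixed_point_1} to obtain
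\[
\tr(G_j\Sigma)\le\tr(A_j\Sigma)\le g_j(A_j)\le D(G_j^{1/2}).
\]
Letting $j\to\infty$ gives $K^2\E\abs{\obs\delta}^2\le D(\obs)$, which proves \eqref{eq_duality}. The last two assertions follow from statements (a) and (b) of Lemma~\ref{lem_delta_G} and from \eqref{eq_score}.
\end{proof}

In two cases one can describe the operator explicitly. Suppose first that the admissible errors are those with values in a subspace. Then \eqref{eq_duality} forces this subspace to lie in $\ker(\obs)$, which is the criterion of \cite{CLBV}, and the orthogonal projection onto its complement satisfies \eqref{eq_duality}. Suppose next that $\mathcal L=\{L\}$, and let $H=L^\top L$. If $\E\abs{L(X-\E X)}^2\le K^2$, then one can take $G=0$. Otherwise one can take $G=aH(I+aH)^{-1}$, with $a>0$ chosen so that $\E\abs{L\delta_G}^2=K^2$. Such an $a$ exists by Lemma~\ref{lem_delta_G}(c) and (d), and then $K^2\OME(\obs)\le aK^2\le D(\obs)$.

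Theorem~\ref{thm_duality} compares two experiments in the sense of Blackwell \cite{Blackwell}. It therefore has consequences for every decision problem.

\begin{corollary}
\label{cor_losses}
Let $\obs$ be as in Theorem~\ref{thm_duality}. Let $\ell$ be a measurable loss function with values in $[0,1]$, and let $a^\appr(y)$ be a measurable choice of action that minimises the expected loss under $\mu^{y,\appr}$. Then
\[
\sup_{\delta\in\cls_1}\E\,\ell(\theta,a^\appr(Y))\le\inf_a\sup_{\delta\in\cls_K}\E\,\ell(\theta,a(Z))+\frac{\sqrt{D(\obs)}}{2K},
\]
where the infimum is over all randomised decision rules based on the full data.
\end{corollary}
\begin{proof}
Let $r\coloneqq\E\,\ell(\theta,a^\appr(\obs X+\noise))$, which is the Bayes risk in the absence of model error. Under $\delta_G$, every rule based on $Z$ has the same risk as some randomised rule based on $\obs X+\noise$. Thus the infimum is at least $r$. By Proposition~\ref{prop_score}(a) and Pinsker's inequality, the left-hand side is at most $r+\frac12\OME(\obs)^{1/2}$. Now apply \eqref{eq_duality}.
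\end{proof}

The same operator serves all loss functions in Corollary~\ref{cor_losses}, but the bound is useful only if $K$ is large compared with $\sqrt{D(\obs)}$. For the logarithmic score, a fixed $K$ suffices.

\subsection{Optimal design with a constraint on observed model error}

\begin{theorem}
\label{thm_design}
Let $\E\abs{\model(\theta)}^2<\infty$, let the classes of model errors be given by \eqref{eq_class}, and let $K\ge2$. The problem
\begin{equation}
\label{eq_design}
\text{maximise }\ \EIG(G^{1/2})\quad\text{subject to}\quad0\preceq G\preceq I,\quad K^2\,\OME(G^{1/2})\le2\,\EIG(G^{1/2})
\end{equation}
has a continuous concave objective and a nonempty compact convex feasible set. Let $G_\ast$ be a maximiser and $\obs_\ast=G_\ast^{1/2}$. Then for every $\delta\in\cls_1$,
\begin{equation}
\label{eq_minimax}
S^\appr(\obs_\ast;\delta)\ge\left(1-\frac2K\right)\EIG(\obs_\ast)\ge\left(1-\frac2K\right)V(K),
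\end{equation}
and the posteriors associated to $\obs_\ast$ satisfy $\E\,\KL(\mu^{Y,\dagger}\Vert\mu^{Y,\appr})\le K^{-2}\,\EIG(\obs_\ast)$.
\end{theorem}
\begin{proof}
The objective is continuous by Lemma~\ref{lem_lipschitz} and concave by Theorem~\ref{thm_known}(b). The map $G\mapsto\OME(G^{1/2})$ is a supremum of linear functions, so it is convex and lower semicontinuous. Since $G=0$ is feasible, the first assertion follows.

The matrix provided by Theorem~\ref{thm_duality} is feasible, so $\EIG(\obs_\ast)\ge V(K)$. For $\delta\in\cls_1$, the constraint gives $(\E\abs{\obs_\ast\delta}^2)^{1/2}\le K^{-1}\sqrt{2\,\EIG(\obs_\ast)}$. The remaining assertions now follow from Proposition~\ref{prop_score}.
\end{proof}

Since the approximate posterior is itself a method, \eqref{eq_minimax} implies that for $K>2$,
\[
V(K)\le\EIG(\obs_\ast)\le\frac{K}{K-2}\,V(1).
\]
Thus the value of the convex problem \eqref{eq_design} measures how much can be learned about $\theta$ in the presence of model error. For example, with $K=4$ the approximate posterior attains at least half of what any method can guarantee against errors four times as large. If the admissible errors form a subspace, then neither $V(K)$ nor \eqref{eq_design} depends on $K$. Letting $K\to\infty$ then shows that the kernel criterion of \cite{CLBV} is exactly minimax.

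\subsection{Sharp thresholds for approximate and enhanced noise posteriors}

Theorem~\ref{thm_design} compares errors of two different sizes, and it requires quadratic constraints. We now show that both features are necessary. In this subsection, $\norm{\cdot}$ is an arbitrary norm on $\R^N$, and we use the classes
\begin{equation}
\label{eq_norm_class}
\cls_K\coloneqq\{\delta:\ \E\norm{\delta}^2\le K^2\}
\end{equation}
in \eqref{eq_value}. If the norm comes from an inner product, then these classes have the form \eqref{eq_class}.

A `Gaussian method' uses a linear observation operator $\obs$ and reports the posterior with prior $\mu$ and misfit $\frac12\abs{y-\obs\model(\theta')-m}^2_{C^{-1}}$, for some vector $m$ and positive definite $C$. This family contains the approximate posterior, the enhanced noise posterior, and the optimised posteriors of \cite{SH}. Let $V^{\mathrm G}$ be the supremum over Gaussian methods of their infimal score over $\cls_1$, at noise level $\sigma=1$.

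Define $\kappa$ to be the least constant such that, for all finite families of vectors $(v_i,w_i)$,
\begin{equation}
\label{eq_kappa}
\sum_iv_iv_i^\top\preceq\sum_iw_iw_i^\top\quad\Longrightarrow\quad\sum_i\norm{v_i+w_i}^2\le\kappa^2\sum_i\norm{w_i}^2 .
\end{equation}
Let $d$ be the Banach--Mazur distance from $(\R^N,\norm{\cdot})$ to Euclidean space. By Lemma~\ref{lem_kappa},
\[
\max\{2,\sqrt{d^2+1}\}\le\kappa\le d+1 .
\]

\begin{theorem}
\label{thm_norms}
Let the classes of model errors be given by \eqref{eq_norm_class}.
\begin{enumerate}[(a)]
\item For every prior and every model with $\E\abs{\model(\theta)}^2<\infty$, we have $V^{\mathrm G}\ge V(\kappa,2)$.
\item Let $0<K<\kappa$, $\sigma>0$ and $\eta>0$, and let $\mu$ be the uniform prior on $[0,1]$. Then there is a bounded model for which $0\le V^{\mathrm G}<\eta\,V(K,\sigma)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{ssec_proof_norms}. For a Hilbert norm we have $\kappa=2$. In this case, (a) says that a tuned Gaussian likelihood does as well as any method that faces twice the model error and twice the noise. Statement (b) says that the threshold $K=2$ in Theorem~\ref{thm_design} cannot be lowered, even for $N=1$. For the maximum norm we have $d=\sqrt N$, so no analogue of Theorem~\ref{thm_design} holds with constants independent of $N$.

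\section{Example}
\label{sec_example}

\subsection{Advection-diffusion with an uncertain velocity}

A unit mass is released at a point $\theta$ that is uniformly distributed on the circle $\R/2\pi\mathbb Z$. Its concentration solves
\[
\partial_tw+v\,\partial_xw=\nu\,\partial_x^2w,
\]
where $\nu\ge0$ is known and the velocity $v$ is constant in space and time. At time $1$, we can measure the real and imaginary parts of $\int e^{ikx}w(x,1)\,\rd x$ for $1\le k\le n$, with independent noise of standard deviation $\tau$. After whitening, the state is
\[
u=\big(a_ke^{ik(\theta+v)}\big)_{k=1}^n\in\mathbb C^n=\R^{2n},\qquad a_k\coloneqq\tau^{-1}e^{-\nu k^2}.
\]
The model $\model$ sets $v=0$. We assume only that $\E v^2\le\omega^2$. The model error then belongs to
\[
\cls_1=\{\delta:\ \E\abs{\delta_k}^2\le a_k^2k^2\omega^2\text{ for }1\le k\le n\},
\]
which has the form \eqref{eq_class}.

\subsection{Comparison of posteriors}

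\begin{proposition}
\label{prop_example}
Let $\omega>0$, and let $\delta^\dagger\in\cls_1$ be the model error that results from $v=\omega$.
\begin{enumerate}[(a)]
\item If $\omega/2\pi$ is irrational, then $\obs\delta^\dagger=0$ almost surely only if $\obs=0$.
\item Suppose that $\omega/2\pi$ is badly approximable. Let $S^{\mathrm E}$ be the score under $\delta^\dagger$ of the enhanced noise posterior that uses the full data and the exact mean and covariance of $\delta^\dagger$. Then
\[
\limsup_{\tau\to0}S^{\mathrm E}\le-n+\tfrac52\log n+C_\omega,
\]
where $C_\omega$ depends only on $\omega$.
\item Let $K\ge2$, $\log(1/\omega)\ge2+K^2/2$ and $\tau\le\omega e^{-\nu}$. Then for every $n$, the operator $\obs_\ast$ from Theorem~\ref{thm_design} satisfies
\[
\left(1-\frac2K\right)\left(\log\frac1\omega-2\right)\le\inf_{\delta\in\cls_1}S^\appr(\obs_\ast;\delta)\le V(1)\le\log\frac\pi\omega .
\]
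\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{ssec_proof_example}. By (a), exact annihilation of the error leaves no information. The failure in (b) occurs because the errors in different Fourier modes are uncorrelated, although they all come from a single shift. The enhanced noise approach treats them as independent, and so gains confidence in the wrong location with every mode that is added. The design in (c) also uses only second moments of the error, but it is protected against any dependence of the error on $\theta$.

\section{Conclusion}
\label{sec_conclusion}

We studied Bayesian inverse problems with finitely many candidate measurements, Gaussian noise, and mean-square bounds on linear images of the model error. In this setting one can always choose a linear observation operator that has a small observed model error relative to its information gain, and that discards only what a proportionally larger model error could destroy. This addresses the three problems raised in \cite{CLBV}. Their criterion combines with classical design through the constraint \eqref{eq_criterion}, and a suitable operator is found by solving the convex problem \eqref{eq_design}. Nonlinear $1$-Lipschitz operators and other approaches to model error can improve the guaranteed score only within the margin left by \eqref{eq_minimax}.

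Our results have some limitations. The comparison with a fixed $K$ is proved for the logarithmic score; for general bounded losses, our bound requires $K$ to grow like $\sqrt{D(\obs)}$. The upper bounds on $V$ use model errors that depend on the parameter, so more may be attainable if the error is known to be independent of it. The operator $\obs_\ast$ combines the candidate measurements linearly and need not select a subset of them. We have not analysed the cost of evaluating the expected information gain in \eqref{eq_design}, and we do not claim that the factor $1-2/K$ is optimal for $K>2$.

\appendix

\section{Technical lemmas}
\label{sec_technical}

Continuity of mutual information with respect to the input law is studied in \cite{WV}. We need the following explicit form.

\begin{lemma}
\label{lem_lipschitz}
For square-integrable random vectors $U$ and $U'$ in $\R^n$ on a common probability space,
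\[
\left\vert\sqrt{2\,\Inf(U)}-\sqrt{2\,\Inf(U')}\right\vert\le\left(\E\abs{U-U'}^2\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $0<t<1$, $Y_1\coloneqq U'+\sqrt{1-t}\,\xi$ and $Y_2\coloneqq U-U'+\sqrt t\,\xi'$. Then $Y_1+Y_2$ is the sum of $U$ and an independent standard Gaussian vector. Moreover, $Y_1$ and $Y_2$ are conditionally independent given $(U,U')$. By the data processing inequality, subadditivity of entropy, and \eqref{eq_immse},
\[
\Inf(U)\le\MI\big((U,U');(Y_1,Y_2)\big)\le\Inf\Big(\frac{U'}{\sqrt{1-t}}\Big)+\Inf\Big(\frac{U-U'}{\sqrt t}\Big)\le\frac{\Inf(U')}{1-t}+\frac{\E\abs{U-U'}^2}{2t}.
\]
For $\alpha,\beta\ge0$, the infimum over $t$ of $\alpha^2/(1-t)+\beta^2/t$ is $(\alpha+\beta)^2$. This proves one inequality, and the other follows by symmetry.
\end{proof}

Recall that $d$ is the least number such that $\abs{\cdot}_H\le\norm{\cdot}\le d\abs{\cdot}_H$ for some positive definite $H$.

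\begin{lemma}
\label{lem_kappa}
The constant $\kappa$ in \eqref{eq_kappa} satisfies $\max\{2,\sqrt{d^2+1}\}\le\kappa\le d+1$. There is a positive definite matrix $P$ such that
\begin{equation}
\label{eq_P}
\norm{v+w}^2\le\kappa^2\norm{w}^2+\abs{v}_P^2-\abs{w}_P^2,\qquad v,w\in\R^N .
\end{equation}
\end{lemma}
\begin{proof}
Taking $v_1=w_1\neq0$ shows that $\kappa\ge2$. If $\sum v_iv_i^\top\preceq\sum w_iw_i^\top$, then
\[
\sum\norm{v_i}^2\le d^2\sum\abs{v_i}_H^2\le d^2\sum\abs{w_i}_H^2\le d^2\sum\norm{w_i}^2,
\]
so $\kappa\le d+1$ by Minkowski's inequality.

For a symmetric matrix $B$, let $\psi(B)$ be the supremum of $\sum(\norm{v_i+w_i}^2-\kappa^2\norm{w_i}^2)$ over all finite families with $\sum(v_iv_i^\top-w_iw_i^\top)\preceq B$. Such families exist, so $\psi>-\infty$. The function $\psi$ is superadditive and positively homogeneous, and $\psi(0)=0$ by \eqref{eq_kappa}. Hence $\psi(B)\le-\psi(-B)<\infty$. By the Hahn--Banach theorem, there is a symmetric $P$ with $\psi(B)\le\tr(PB)$ for all $B$. The choice $B=vv^\top-ww^\top$ gives \eqref{eq_P}. Setting first $w=0$ and then $v=0$ yields $\norm{x}^2\le\abs{x}_P^2\le(\kappa^2-1)\norm{x}^2$ for all $x$. Thus $P$ is positive definite and $d^2\le\kappa^2-1$.
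\end{proof}

\section{Deferred proofs}
\label{sec_deferred}

\subsection{Proof for the associated model error}
\label{ssec_proof_delta_G}

\begin{proof}[Proof of Lemma~\ref{lem_delta_G}]
Write $R\coloneqq(G-G^2)^{1/2}$, so that $W\coloneqq W_G=RX+\xi_1$. Then $\E[X\mid W]=m_R(W)$, where
\[
m_R(w)\coloneqq\frac{\int\model(\theta')\exp(-\frac12\abs{w-R\model(\theta')}^2)\,\rd\mu(\theta')}{\int\exp(-\frac12\abs{w-R\model(\theta')}^2)\,\rd\mu(\theta')}.
\]
By \eqref{eq_delta_G},
\begin{equation}
\label{eq_state}
u=GX+(I-G)\,m_R(W).
\end{equation}

(a) Let $J\in\R^{2N\times N}$ have upper block $(I-G)^{1/2}$ and lower block $G^{1/2}$. Then $J^\top J=I$, so $JJ^\top$ is an orthogonal projection. Given $\theta$, the vector
\[
J(\obs X+\noise)+(I-JJ^\top)\xi'
\]
is Gaussian with mean $(RX,GX)$ and identity covariance. This is also the conditional law of $(W,GX+\xi)$. Thus the latter pair can be simulated from $\obs X+\noise$. By \eqref{eq_state}, $u+\xi$ is a function of this pair, which proves (a). The data processing inequality also gives
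\begin{equation}
\label{eq_pair}
\Inf(RX)=\MI(\theta;W)\le\MI\big(\theta;(W,GX+\xi)\big)\le\EIG(\obs).
\end{equation}

(b) Given $W=w$, \eqref{eq_state} shows that $T(u)$ is the image of $GX$ under a $1$-Lipschitz map. We apply Theorem~\ref{thm_known}(c) to the conditional law of $GX$, which is square-integrable for almost every $w$. Since $GX$ is a function of $\theta$, we obtain
\[
\MI(\theta;T(u)+\noise\mid W)\le\MI(\theta;GX+\xi\mid W).
\]
Adding $\MI(\theta;W)$ to both sides, and using the chain rule and \eqref{eq_pair}, proves (b).

(c) If $G=A(I+A)^{-1}$, then $(I-G)A(I-G)=G-G^2=R^2$. Hence
\[
\tr(A\,\Sigma(G))=\E\,\abs{RX-\E[RX\mid RX+\xi_1]}^2 .
\]
By \eqref{eq_immse} and \eqref{eq_pair}, this is at most $2\,\EIG(\obs)$. Moreover, $RX$ lies almost surely in an affine subspace of dimension at most $\rank\Cov(X)$. The orthogonal projection of $W$ onto this subspace estimates $RX$ with mean squared error equal to the dimension, and the conditional expectation does at least as well.

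(d) By dominated convergence, $m_R(w)$ is jointly continuous in $(R,w)$. If $G_j\to G$, then the corresponding matrices $R_j$ converge to $R$, so $\E[X\mid W_{G_j}]\to\E[X\mid W_G]$ almost surely. The squared norms of these variables are bounded by conditional expectations of $\abs{X}^2$, and are therefore uniformly integrable. Thus $\delta_{G_j}\to\delta_G$ in $L^2$.
\end{proof}

\subsection{Proofs for sharp thresholds}
\label{ssec_proof_norms}

Consider the Gaussian method with $\obs=I$, $m=0$ and $C=Q^{-1}$. With $\Delta\coloneqq\model(\theta')-\model(\theta)$, its density at the true parameter satisfies
\begin{equation}
\label{eq_gaussian_density}
\log f(\theta,Z)=-\log\int\exp\left(\ang{Q\Delta,\delta+\xi}-\tfrac12\abs{\Delta}_Q^2\right)\rd\mu(\theta').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_norms}(a)]
Let $P$ be as in Lemma~\ref{lem_kappa}. For $a>0$ and $\Delta\in\R^N$, define
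\[
Q\coloneqq\left(2I+(2aP)^{-1}\right)^{-1},\qquad e(\Delta)\coloneqq\Delta-2Q\Delta,\qquad\rho_a(\Delta)\coloneqq a\norm{e(\Delta)}^2+\tfrac18\abs{\Delta-e(\Delta)}^2,
\]
and
\[
\Psi(a)\coloneqq-\E\log\int\exp\big(-\rho_a(\model(\theta')-\model(\theta))\big)\,\rd\mu(\theta').
\]
By Jensen's inequality, $\Psi(a)<\infty$.

We first bound $V^{\mathrm G}$ from below. The definition of $Q$ gives $2aPe(\Delta)=Q\Delta$, and hence $a\abs{e(\Delta)}_P^2=\frac12\abs{\Delta}_Q^2-\abs{Q\Delta}^2$. We apply \eqref{eq_P} with $v=e(\Delta)-\delta$ and $w=\delta$, multiply by $a$, and add $\frac18\abs{\Delta-e(\Delta)}^2=\frac12\abs{Q\Delta}^2$. This yields
\[
\rho_a(\Delta)\le a\kappa^2\norm{\delta}^2+\tfrac12\abs{\Delta}_Q^2-\tfrac12\abs{Q\Delta}^2-\ang{Q\Delta,\delta}.
\]
Applying Jensen's inequality with respect to $\xi$ in \eqref{eq_gaussian_density}, we find that the score of the Gaussian method with $C=Q^{-1}$ is at least
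\[
-\E\log\int\exp\left(\ang{Q\Delta,\delta}+\tfrac12\abs{Q\Delta}^2-\tfrac12\abs{\Delta}_Q^2\right)\rd\mu(\theta')\ge\Psi(a)-a\kappa^2\,\E\norm{\delta}^2 .
\]
Therefore
\begin{equation}
\label{eq_VG_lower}
V^{\mathrm G}\ge\Psi(a)-a\kappa^2\qquad\text{for every }a>0 .
\end{equation}

Now fix a method $(T,q)$ at noise level $\sigma=2$, and let $s_0$ be its infimal score over $\cls_\kappa$. We must show that $s_0\le V^{\mathrm G}$. Since $\obs=0$ gives $V^{\mathrm G}\ge0$, we may assume that $s_0>0$. Write
\[
\iota(\delta)\coloneqq\MI(\theta;T(X+\delta)+2\noise),\qquad\varphi(b)\coloneqq\inf\{\iota(\delta):\ \E\norm{\delta}^2\le b\}.
\]
The function $\varphi$ is finite and nonincreasing on $[0,\infty)$. It is convex, because one can mix model errors using an independent coin, and mutual information is convex in the conditional law of the data. Let $-a\le0$ be a subgradient of $\varphi$ at $\kappa^2$. By \eqref{eq_score}, $s_0\le\varphi(\kappa^2)$, so
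\begin{equation}
\label{eq_lagrange}
s_0\le\iota(\delta)+a\,\E\norm{\delta}^2-a\kappa^2\qquad\text{for every model error }\delta .
\end{equation}
Since $\iota(-X)=0<s_0$, we have $a>0$.

Given $\theta$, draw $\theta'$ from the probability measure $\pi_\theta$ with $\mu$-density proportional to $\exp(-\rho_a(\Delta))$, and set $\delta\coloneqq e(\Delta)$. Then
\[
\Psi(a)=\E\,\KL(\pi_\theta\Vert\mu)+\E\rho_a(\Delta),
\]
and in particular $\delta$ is square-integrable. The quantity $\iota(\delta)$ is at most the expected KL divergence of the conditional law of $(\theta',Y)$ given $\theta$ with respect to any law that does not depend on $\theta$. We choose the law under which $\theta'\sim\mu$ and $Y=T(\model(\theta'))+2\noise$. Since $T$ is $1$-Lipschitz and $X+\delta-\model(\theta')=e(\Delta)-\Delta$, the chain rule gives
\[
\iota(\delta)\le\E\,\KL(\pi_\theta\Vert\mu)+\tfrac18\E\abs{\Delta-e(\Delta)}^2=\Psi(a)-a\,\E\norm{\delta}^2 .
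\]
Combining this with \eqref{eq_lagrange} and \eqref{eq_VG_lower} proves that $s_0\le V^{\mathrm G}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_norms}(b)]
Since $K<\kappa$, there is a pair of random vectors $(U,W)$ taking finitely many values such that
\[
\E UU^\top\preceq\E WW^\top,\qquad\E\norm{W}^2=1,\qquad k^2\coloneqq\E\norm{U+W}^2>K^2 .
\]
After multiplying the pair by an independent random sign, we may assume that it is centred. Let $0<p\le1/4$. We realise $(U,W)$ as step functions of $\theta\in[0,p)$ that have this law conditionally on $\theta<p$. For $\theta<p$, let
\[
\Xi(\theta)\coloneqq U(\theta)+W(\theta),\qquad\model(\theta)\coloneqq p^{-1/2}\,\Xi(\theta),\qquad\delta^\dagger(\theta)\coloneqq-p^{-1/2}\,W(\theta).
\]
For $\theta\ge p$, let $\model(\theta)=\delta^\dagger(\theta)=0$. Then $\delta^\dagger\in\cls_1$ and $\E X=0$.

Consider any Gaussian method, and set $Q=\obs^\top C^{-1}\obs$. Keeping only the interval $[p,1]$ in the normalising integral gives
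\[
\log f(\theta,Y)\le-\log(1-p)+\ang{C^{-1}\obs X,Y-m}-\tfrac12\abs{X}_Q^2 .
\]
Under $\delta^\dagger$, the last two terms together have expectation
\[
\tfrac12\E\abs{X+\delta^\dagger}_Q^2-\tfrac12\E\abs{\delta^\dagger}_Q^2=\tfrac12\E\abs{U}_Q^2-\tfrac12\E\abs{W}_Q^2\le0,
\]
where the expectations of $U$ and $W$ refer to their original law. Hence $0\le V^{\mathrm G}\le-\log(1-p)\le2p$.

It remains to show that $V(K,\sigma)/p\to\infty$ as $p\to0$. Let $T$ be the identity, $b\coloneqq\max\norm{\Xi}$, and $\lambda\coloneqq\log(1/p)/(2b^2)$. For $\theta'<p$, define
\[
f(\theta',y)\coloneqq\exp\left(\lambda\norm{\Xi(\theta')}^2-\lambda\norm{\sqrt p\,y-\Xi(\theta')}^2\right)\le\min\left\{p^{-1/2},\ \exp\left(2\lambda b\sqrt p\,\norm{y}\right)\right\}.
\]
Then $r(y)\coloneqq\int_0^pf(\theta',y)\,\rd\theta'\le\sqrt p\le\frac12$. For $\theta'\ge p$, define $f(\theta',y)\coloneqq(1-r(y))/(1-p)$. Thus $f(\cdot,y)$ is a probability density, and $\log f(\theta',y)\ge-2r(y)$ for $\theta'\ge p$.

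Let $\delta\in\cls_K$, $\zeta\coloneqq\delta+\sigma\noise$ and $c\coloneqq\sigma(\E\norm{\noise}^2)^{1/2}$. Since $\noise$ is independent of $\theta$, Minkowski's inequality gives $\E[1_{\{\theta<p\}}\norm{\zeta}^2]\le(K+c\sqrt p)^2$. On $\{\theta<p\}$ we have $\sqrt p\,Y-\Xi(\theta)=\sqrt p\,\zeta$, so
\[
\E\big[1_{\{\theta<p\}}\log f(\theta,Y)\big]\ge\lambda p\left(k^2-(K+c\sqrt p)^2\right).
\]
On $\{\theta\ge p\}$ we have $Y=\zeta$. By the two bounds on $f$ and Markov's inequality,
\[
\E\,r(\zeta)\le3p+\sqrt p\;\mathbb P\left(2\lambda b\sqrt p\,\norm{\zeta}>1\right)\le3p+4\lambda^2b^2p^{3/2}(K+c)^2=O(p).
\]
These bounds are uniform over $\cls_K$. Therefore $V(K,\sigma)/p\ge\lambda(k^2-K^2-o(1))-O(1)$, which tends to infinity as $p\to0$.
\end{proof}

\subsection{Proof for the example}
\label{ssec_proof_example}

\begin{proof}[Proof of Proposition~\ref{prop_example}]
(a) We have $\delta_k^\dagger=a_k(e^{ik\omega}-1)e^{ik\theta}$. As a vector in $\R^{2n}$, $\delta^\dagger$ is centred and has a diagonal covariance, with entry $c_k\coloneqq a_k^2(1-\cos k\omega)$ in both coordinates of mode $k$. If $\omega/2\pi$ is irrational, then this covariance is positive definite, which proves (a).

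(b) The score is the expectation of \eqref{eq_gaussian_density} with $Q=(I+\Cov(\delta^\dagger))^{-1}$. The right-hand side of \eqref{eq_gaussian_density} is concave in $\xi$, so its expectation over $\xi$ is at most its value at $\xi=0$. Thus
\[
S^{\mathrm E}\le-\E\log\int\exp\left(\tfrac12\abs{\delta^\dagger}_Q^2-\tfrac12\abs{\Delta-\delta^\dagger}_Q^2\right)\rd\mu(\theta').
\]
Here $\frac12\abs{\delta^\dagger}_Q^2=\sum_kc_k/(1+c_k)$, which tends to $n$ as $\tau\to0$. Since $\omega/2\pi$ is badly approximable, there is $\gamma\ge1$ such that $1-\cos k\omega\ge1/(\gamma k^2)$ for all $k$. With $t\coloneqq\theta'-\theta-\omega\in(-\pi,\pi]$,
\[
\abs{\Delta-\delta^\dagger}_Q^2=\sum_{k=1}^n\frac{a_k^2\abs{e^{ikt}-1}^2}{1+c_k}\le t^2\sum_{k=1}^n\frac{k^2}{1-\cos k\omega}\le\gamma n^5t^2 .
\]
Restricting the integral to $\abs{t}\le(\gamma n^5)^{-1/2}$ proves (b).

(c) Let $\obs$ multiply the first mode by $1/(\omega a_1)\le1$ and the other modes by $0$. Then $\OME(\obs)\le1$, and the first mode of $\obs X+\noise$ is $\omega^{-1}e^{i\theta}+\noise_1$. Its argument $\hat\theta$ determines a nearest point on the circle of radius $1/\omega$, so $\abs{e^{i\hat\theta}-e^{i\theta}}\le2\omega\abs{\noise_1}$. The arc distance between $\hat\theta$ and $\theta$ is therefore at most $\pi\omega\abs{\noise_1}$, and its mean square is at most $2\pi^2\omega^2$. Since Gaussian laws maximise entropy for a given second moment,
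\[
\EIG(\obs)\ge\log2\pi-\tfrac12\log(4\pi^3e\,\omega^2)\ge\log(1/\omega)-2\ge K^2/2 .
\]
Thus $\obs^\top\obs$ is feasible for \eqref{eq_design}, and the first inequality in (c) follows from \eqref{eq_minimax}. The second holds by the definition of $V(1)$. For the third, let $v$ be uniform on $[-\omega,\omega]$ and independent of $\theta$. The corresponding error belongs to $\cls_1$, and the state is a function of $\theta+v$ modulo $2\pi$. By \eqref{eq_score}, every method then has score at most $\MI(\theta;\theta+v)=\log(\pi/\omega)$.
\end{proof}

\end{document}
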